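# A Sharp Factorization Theorem for Cumulative Distribution Networks: Optimal Scopes and Powers on Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when conditional inequality independence forces a cumulative distribution function (CDF) to factor into local CDFs. Let $F$ be a positive, continuous CDF with this independence property on an arbitrary graph of maximum degree $D$. We prove that for every real $k\ge D^2$, the power $F^k$ is a product of CDFs, one for each triangle-connected component of the graph. On no graph can these scopes be reduced, and for no $D$ can the exponent $D^2$ be lowered. Continuity is unnecessary when the components are cliques. We thereby identify the networks on which the factorization theorem of Huang and Frey is valid, strengthen its conclusion on all of them, and obtain a replacement on the others.

**Keywords:** graphical models, cumulative distribution function, Hammersley–Clifford theorem, maxima of random vectors

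## 1. Introduction

A cumulative distribution network (CDN) models a joint CDF as a product of CDFs, each involving a few variables (Huang and Frey, 2011). Equivalently, the function nodes hold independent random vectors, and each variable takes the largest value offered to it. The same construction underlies product copulas (Liebscher, 2008; Silva, 2015) and models for mixed graphs (Silva, Blundell and Teh, 2011).

In a CDN, variables with no common function node are independent given any event $\{\mathbf X_W\le \mathbf x_W\}$ on other variables. Theorem 9 of Huang and Frey (2011) asserts a converse: a CDF with this property is a product of local functions having the properties of a CDF. Two difficulties arise. First, the properties listed there are monotonicity, right-continuity and the limits at infinity. In several variables these do not ensure that rectangles receive nonnegative mass, so the factors need not describe random vectors. Second, the factors constructed in the proof need not even be monotone. One of them is $F(x_\alpha,x_\beta)/(F(x_\alpha)F(x_\beta))$, which exceeds one under positive dependence.

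We show that on every graph a factorization into true CDFs exists after raising $F$ to a power that depends only on the maximum degree $D$. In probabilistic terms, the coordinatewise maximum of $D^2$ independent copies of $\mathbf X$ is exactly a CDN, however many variables and cycles there are. Both the scopes of the factors and the number $D^2$ are optimal.

The closest earlier result on monotone factors is due to Grabisch and Labreuche (2016). They show that a monotone sum of bivariate functions on a finite grid is a sum of monotone bivariate functions, which does not address rectangle masses. Baslingker and Dan (2023) show that $F^k$ is a CDF for $k\ge n-1$ when $F$ is a CDF of $n$ binary variables, with no factorization involved. An analogous gap between independence constraints and generation by independent local variables is known for the Lovász local lemma (He et al., 2017).

### 1.1 Notation

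Throughout, $G$ is a finite simple graph on the variable set $V$, with maximum degree $D$. We assume that $G$ has no isolated nodes, since an isolated variable only contributes a univariate factor. Cliques need not be maximal. A bipartite graph $\mathcal G=(V,S,E)$ with function nodes $S$ determines $G$ by joining two variables whenever they lie in a common neighborhood $\mathcal N(s)$.

We write $F_\alpha$ for the marginal CDF of $X_\alpha$, and define $F$ at arguments $+\infty$ by limits. The operator $\partial_A$ differentiates once in each variable of $A$.

### 1.2 Distribution Functions and Grids

A *CDF factor* is the CDF of a random vector with coordinates in $[-\infty,\infty)$. Example 1 explains why the value $-\infty$ must be allowed.

A *grid* is a product $\Omega=\prod_\alpha\Omega_\alpha$ of finite totally ordered sets. The point $\mathbf x+\mathbf 1_A$ is obtained by raising each coordinate in $A$ one level, and $\Delta_A$ is the corresponding mixed forward difference. A function $f\ge0$ is *fully increasing* if $\Delta_Af\ge0$ wherever defined, for every $A$. By the product rule, products of fully increasing functions are fully increasing. Such a function is the CDF of a distribution on $\Omega$ if its value at the top point is one.

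A positive function *factorizes over* a graph if it is a product of positive functions on cliques. By downward recursion there are integers $\mu(Q)$, indexed by the cliques including $\emptyset$, such that

$$\sum_{Q\supseteq C}\mu(Q)=\begin{cases}1&\text{if $C$ is a clique,}\\0&\text{otherwise.}\end{cases}\tag{1}$$

The following is the Möbius argument of the Hammersley–Clifford theorem (Lauritzen, 1996), which Huang and Frey also use.

**Lemma 1** *Let $f>0$ on a grid with a reference point $\mathbf o$, and let superscripts indicate coordinates reset to their values in $\mathbf o$. Suppose that*

$$f(\mathbf x)f(\mathbf x^{\alpha\beta})=f(\mathbf x^{\alpha})f(\mathbf x^{\beta})\quad\text{for all $\mathbf x$ and all non-adjacent $\alpha\ne\beta$.}\tag{2}$$

*Then $f(\mathbf x)=\prod_Q f(\mathbf x^{V\setminus Q})^{\mu(Q)}$. Conversely, a function that factorizes over the graph satisfies (2) for every $\mathbf o$.*

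**Proof** Put $\zeta_C=\sum_{W\subseteq C}(-1)^{|C\setminus W|}\log f(\mathbf x^{V\setminus W})$, so that $\log f(\mathbf x^{V\setminus W})=\sum_{C\subseteq W}\zeta_C$. If $C$ is not a clique, the terms of $\zeta_C$ cancel in fours by (2). The formula now follows from (1). The converse holds because no clique contains both $\alpha$ and $\beta$. ■

## 2. Factorization over Triangle Components

We first describe the scopes of the factors and the distributions to be factored.

**Definition 2 (Triangle components)** *Consider the equivalence relation on the edges of $G$ generated by lying in a common triangle. Each class, viewed as a subgraph $K$, is a triangle component. Its node set is $V_K$, and $d_K(\alpha)$ is the degree of $\alpha$ in $K$.*

Every clique with at least two nodes is a clique of exactly one component, and $\sum_Kd_K(\alpha)=\deg\alpha$. If $G$ has no triangles, the components are its edges.

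**Definition 3 (Admissible CDFs)** *A CDF $F$ on $\mathbb R^V$ is Markov for $G$ if it satisfies (2) with $\mathbf o=(\infty,\dots,\infty)$. It is positive if $F(\mathbf x)>0$ whenever $F_\alpha(x_\alpha)>0$ for all $\alpha$. It is admissible if it is positive and Markov, and every variable belonging to a non-complete triangle component has no atoms.*

The Markov condition says that non-adjacent $X_\alpha,X_\beta$ are independent given $\{\mathbf X_W\le\mathbf x_W\}$, where $W=V\setminus\{\alpha,\beta\}$. It follows from the hypothesis of Huang and Frey. Positivity is implicit in their proof, which takes logarithms.

**Theorem 4 (Sharp factorization)**

(a) *For every graph $G$, every admissible $F$ and every real $k\ge D^2$, there are CDF factors $\phi_K$, indexed by the triangle components, such that*
$$F(\mathbf x)^k=\prod_K\phi_K(\mathbf x_{V_K}).$$

(b) *For every $G$ and every triangle component $K$, some admissible $F$ with a density is not a finite product of nonnegative non-decreasing functions each omitting a variable of $V_K$. Hence no positive power of $F$ is such a product.*

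(c) *For every $D\ge1$ and $0<k<D^2$, the conclusion of (a) fails for some admissible $F$ with a density on the complete bipartite graph with $D$ nodes on each side.*

Part (a) is proved in Section 3, and parts (b) and (c) in Section 4. We first apply the theorem to a prescribed network.

**Corollary 5** *For a bipartite graph $\mathcal G$ with associated graph $G$, the following are equivalent.*

1. *Every positive Markov CDF equals $\prod_{s\in S}\psi_s(\mathbf x_{\mathcal N(s)})$ with each $\psi_s$ nonnegative and non-decreasing.*
2. *The same holds with each $\psi_s^{D^2}$ a CDF factor.*
3. *Every $V_K$ is contained in some $\mathcal N(s)$.*

*Under these conditions, a positive CDF $F$ is Markov if and only if $F^{D^2}$ is a product of CDF factors on $\mathcal G$.*

**Proof** Condition 2 implies 1, and 1 implies 3 by Theorem 4(b). Under 3, each $V_K$ is a clique, so each component is complete and every positive Markov CDF is admissible. Theorem 4(a) gives 2, with the constant factor one at unused function nodes. Finally, a product of functions on cliques satisfies (2), as does any root of it. ■

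Thus Theorem 9 of Huang and Frey fails when condition 3 fails, for instance with the two scopes $\{1,2,3\}$ and $\{2,3,4\}$. When condition 3 holds, the stronger conclusion 2 holds for discrete, continuous and mixed variables alike. This covers every $\mathcal G$ without cycles of length four or six. On a square lattice of any size, for example, the maximum of sixteen copies is a pairwise CDN.

Two examples show that the value $-\infty$ and the positivity assumption are needed.

**Example 1 (Mass at $-\infty$)** On the path $1,2,3$, let $(X_1,X_2)$ be Gaussian with correlation in $(0,1)$, and let $X_3$ be independent of this pair. If $F^k=\phi_{12}\phi_{23}$, monotonicity of $\phi_{12}$ gives $\phi_{23}(y,\infty)\ge\mathbb P[X_2\le y\mid X_1\le x]^k$. The right side tends to one as $x\to-\infty$. Hence $\phi_{23}(y,\infty)=1$ for every $y$. □

**Example 2 (No exponent suffices without positivity)** On the cycle $1,2,3,4$, define binary variables by
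$$\mathbb P[\mathbf X_A=\mathbf 0]=\prod_{\alpha\in A}p_\alpha\prod_{e\subseteq A}t_e,$$
where $e$ ranges over edges. Take $p_1=p_2=\frac12$, $p_3=p_4=\frac1{16}$, $t_{12}=1-\eta$, $t_{14}=t_{23}=2(1-\eta)$ and $t_{34}=0$, with $0<\eta\le\frac12$.

This defines a distribution. Indeed, the events $X_3=0$ and $X_4=0$ are disjoint. Given either one, the four values of $(X_1,X_2)$ have masses $(1-\eta)^2/2$, $(1-\eta^2)/2$, $\eta-\eta^2/2$ and $\eta^2/2$ in some order. Their unconditional masses are at least $\frac18$, so the masses remaining on $X_3=X_4=1$ are nonnegative. The CDF is Markov by its product form.

Suppose that $F^k=\prod_e\phi_e$ with CDF factors. As in Example 1, both $a=\phi_{12}(0,\infty)$ and $b=\phi_{12}(\infty,0)$ are at least $(1-\eta)^k$. Also $\phi_{12}(0,0)=ab(1-\eta)^k$. The rectangle inequality $1-a-b+\phi_{12}(0,0)\ge0$ then gives
$$\big((1-\eta)^{-k}-1\big)^2\ge1-(1-\eta)^k.$$
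For any fixed $k>0$, this is false when $\eta$ is small. □

## 3. Constructing the Factors

We work on a finite grid and pass to the limit at the end. First we extract from each component as much univariate growth as monotonicity permits. Then we take a power and return that growth to the components in proportion to their degrees.

### 3.1 Splitting into Monotone Factors

**Lemma 6** *Let $f>0$ be fully increasing on a grid and factorize over $G$. Then*
$$f=\prod_K\psi_K(\mathbf x_{V_K})\prod_\alpha\sigma_\alpha(x_\alpha),$$
*where all factors are positive and non-decreasing, and $\psi_K$ factorizes over $K$. Moreover, put $g_K=\psi_K\prod_{\alpha\in V_K}\sigma_\alpha$. For every nonempty clique $C$ of $K$ and every $\mathbf x$ at which $\Delta_C$ is defined, there is a grid point $\mathbf y$ with*

$$\frac{\Delta_Cg_K(\mathbf x)}{g_K(\mathbf x)}=\frac{\Delta_Cf(\mathbf y)}{f(\mathbf y)}\ge0.\tag{3}$$

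**Proof** Group the clique factors as $f=\prod_Kf_K$, with $f_K$ factorizing over $K$. Let $N_K(\alpha)$ be the set of neighbors of $\alpha$ in $K$. For fixed $x_\alpha=a$, the ratio $f_K(\mathbf x+\mathbf 1_\alpha)/f_K(\mathbf x)$ depends only on the coordinates in $N_K(\alpha)$. Let $r_{K,\alpha}(a)$ be its minimum, and call a minimizing assignment to $N_K(\alpha)$ a *witness* for $(K,\alpha,a)$.

Choose a positive function $\rho_{K,\alpha}$ on $\Omega_\alpha$ with successive ratios $r_{K,\alpha}(a)$, and set
$$\psi_K=f_K\Big/\prod_{\alpha\in V_K}\rho_{K,\alpha},\qquad \sigma_\alpha=\prod_{K:\,\alpha\in V_K}\rho_{K,\alpha}.$$
Every one-step ratio of $\psi_K$ is at least one, with equality at a witness. For fixed $\alpha$ the sets $N_K(\alpha)$ are disjoint, so the witnesses for all $K$ can be imposed together. At such a point the ratio of $\sigma_\alpha$ equals that of $f$. Hence $\sigma_\alpha$ is non-decreasing.

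For (3), let $N_0=\bigcup_{\alpha\in C}N_K(\alpha)\setminus C$. We claim that $C$, $N_0$ and the sets $N_{K'}(\alpha)$, for $\alpha\in C$ and $K'\ne K$, are pairwise disjoint. Edges inside $C$ belong to $K$, so $C$ meets none of the others. A node outside $C$ with just one neighbor in $C$ lies in just one of these sets. A node outside $C$ with at least two neighbors in $C$ forms triangles with edges of $K$. All its edges to $C$ then belong to $K$, so it lies only in $N_0$.

We can therefore choose $\mathbf y$ to agree with $\mathbf x$ on $C\cup N_0$, and with a witness for $(K',\alpha,x_\alpha)$ on each $N_{K'}(\alpha)$. Every $\psi_{K'}$ with $K'\neq K$ is constant on the cube $\{\mathbf y+\mathbf 1_A:A\subseteq C\}$. Thus, for $A\subseteq C$,
$$\frac{f(\mathbf y+\mathbf 1_A)}{f(\mathbf y)}=\frac{g_K(\mathbf y+\mathbf 1_A)}{g_K(\mathbf y)}=\frac{g_K(\mathbf x+\mathbf 1_A)}{g_K(\mathbf x)},$$
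since the last ratio depends only on the coordinates in $C\cup N_0$. The alternating sum over $A$ gives (3). ■

### 3.2 A Positive Sum over Clique Partitions

The next lemma is the source of the exponent. Its proof adapts the ratio induction used for matching and independence polynomials (Heilmann and Lieb, 1972; Shearer, 1985; Scott and Sokal, 2005).

**Lemma 7** *Let $k>0$, let $\Gamma$ be a finite graph of maximum degree at most $\sqrt k$, and let $w_i>\sqrt k\deg(i)$ for every node $i$. Give the singleton $\{i\}$ weight $w_i$, and give a clique $J$ with $|J|\ge2$ weight $k(-1)^{|J|-1}(|J|-1)!$. For a node set $U$, let $Z(U)$ be the sum, over partitions of $U$ into cliques, of the product of their weights. Then $Z(U)>0$.*

**Proof** We have $Z(\emptyset)=1$. Writing $N(i)$ for the set of neighbors of $i$, we prove by induction on $|U|$ that

$$Z(U)\ge\big(w_i-\sqrt k\,|N(i)\cap U|\big)\,Z(U\setminus i)>0\qquad(i\in U).\tag{4}$$

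Fix $i\in U$ and put $N=N(i)\cap U$. If $W\subseteq U\setminus i$ and $j\in W\cap N$, then $j$ has a neighbor outside $W$. The induction hypothesis therefore gives

$$0<Z(W\setminus j)\le Z(W)/\sqrt k.\tag{5}$$

For such $W$ and for $A\subseteq W\cap N$, define
$$T(W,A)=\sum_{J\subseteq A\text{ a clique}}(-1)^{|J|}\,|J|!\;Z(W\setminus J),$$
including $J=\emptyset$. Sorting the $|J|!$ orderings of $J$ by their first element gives
$$T(W,A)=Z(W)-\sum_{j\in A}T\big(W\setminus j,\;A\cap N(j)\big).$$
Since $|A|\le\sqrt k$, induction on $|A|$ together with (5) yields $0\le T(W,A)\le Z(W)$. Finally, we expand $Z(U)$ according to the clique containing $i$:
$$Z(U)=w_iZ(U\setminus i)-k\sum_{j\in N}T\big(U\setminus\{i,j\},\;N\cap N(j)\big).$$
By (5), each term in the last sum is at most $Z(U\setminus i)/\sqrt k$. This proves (4). ■

### 3.3 Powers on a Single Cell

We now pass from nonnegative differences over cliques to nonnegative differences over arbitrary sets.

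**Lemma 8** *Let $K$ be any graph on a finite set $W$ with maximum degree at most $\sqrt k$, and let $\sqrt k\,d_K(\alpha)<n_\alpha\le k$. There is $\varepsilon>0$, depending only on these data, with the following property.*

*Let $g>0$ on $\{0,1\}^W$ factorize over $K$ and satisfy $\Delta_Cg\ge0$ for all cliques $C$. For each $\alpha$, let $\sigma_\alpha>0$ on $\{0,1\}$ be such that $g/\sigma_\alpha$ is non-decreasing in $z_\alpha$. Then $h=g^k\prod_\alpha\sigma_\alpha^{n_\alpha-k}$ satisfies $\Delta_Wh(\mathbf 0)\ge0$ in each of the following cases:*

(i) *$\Delta_Cg(\mathbf 0)\le\varepsilon g(\mathbf 0)$ for all nonempty cliques $C$;*

(ii) *$K$ is complete.*

**Proof** (i) Normalize $g(\mathbf 0)=\sigma_\alpha(0)=1$. For nonempty cliques $C$, put $m_C=\Delta_Cg(\mathbf 0)$ and $z^C=\prod_{\alpha\in C}z_\alpha$. The function $(1+m_{\{\alpha\}}z_\alpha)/\sigma_\alpha(z_\alpha)$ is non-decreasing, and $k-n_\alpha\ge0$. It therefore suffices to show that
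$$h_0=g^k\prod_\alpha(1+m_{\{\alpha\}}z_\alpha)^{n_\alpha-k}$$
is fully increasing.

If $\mathbf z$ vanishes outside a clique $Q$, then $g(\mathbf z)=1+\sum_{\emptyset\ne C\subseteq Q}m_Cz^C$. Lemma 1 with $\mathbf o=\mathbf 0$ thus gives $h_0(\mathbf z)=\Phi\big((m_Cz^C)_C\big)$, where
$$\Phi(\mathbf u)=\prod_Q\Big(1+\sum_{\emptyset\ne C\subseteq Q}u_C\Big)^{k\mu(Q)}\prod_\alpha(1+u_{\{\alpha\}})^{n_\alpha-k}.$$
This formula extends $h_0$ smoothly to $[0,1]^W$. By the chain rule, $\partial_Ah_0$ is a sum of terms

$$\frac{\partial^p\Phi}{\partial u_{C_1}\cdots\partial u_{C_p}}\;\prod_{i=1}^p m_{C_i}z^{C_i\setminus B_i},\tag{6}$$

where $B_1,\dots,B_p$ partition $A$ into nonempty sets and $C_i\supseteq B_i$ are cliques. We claim that each derivative of $\Phi$ occurring in (6) is strictly positive at $\mathbf u=\mathbf 0$.

Define $\Gamma$ on $\{1,\dots,p\}$ by joining $i\ne j$ when $C_i\cup C_j$ is a clique. Then $J$ is a clique of $\Gamma$ exactly when $\bigcup_{i\in J}C_i$ is a clique of $K$. For nonempty $J$, differentiate the logarithm of the first product in $\Phi$ with respect to $u_{C_i}$, $i\in J$. By (1), the value at $\mathbf 0$ is $k(-1)^{|J|-1}(|J|-1)!$ if $J$ is a clique of $\Gamma$, and zero otherwise.

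Since the $B_i$ are disjoint, a singleton $\{\alpha\}$ occurs at most once among the $C_i$. The second product in $\Phi$ therefore only changes the corresponding first derivative from $k$ to $n_\alpha$. Differentiating $\Phi=\exp(\log\Phi)$ now identifies the derivative in (6), at $\mathbf 0$, with $Z(\{1,\dots,p\})$ from Lemma 7. The singleton weights are $w_i=n_\alpha$ if $C_i=\{\alpha\}$, and $w_i=k$ otherwise.

Choose $\alpha_i\in B_i$. These nodes are distinct, and adjacency of $i,j$ in $\Gamma$ implies adjacency of $\alpha_i,\alpha_j$ in $K$. Hence $\deg_\Gamma(i)\le d_K(\alpha_i)\le\sqrt k$ and $w_i\ge n_{\alpha_i}>\sqrt k\deg_\Gamma(i)$. Lemma 7 proves the claim.

Only finitely many derivatives occur, and $\Phi$ does not depend on $g$. They all remain positive when every $u_C\in[0,\varepsilon]$, for a suitable $\varepsilon>0$. Then every $\partial_Ah_0$ is nonnegative on the cube, and integration proves (i).

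(ii) Extend $g$ and each $\sigma_\alpha$ multilinearly to the unit cube. All $\partial_Cg$ are nonnegative. As a function of $z_\alpha$, the quotient $g/\sigma_\alpha$ is a ratio of positive affine functions, so it is monotone. It is non-decreasing, because the inequality between its two endpoint values is preserved by interpolation in the other coordinates.

Subdivide the cube into cells so small that the bound in (i) holds on each. Factorization over a complete graph is automatic, so (i) applies to every cell. Adding the resulting differences gives $\Delta_Wh(\mathbf 0)\ge0$. ■

### 3.4 From Grids to General Distributions

**Proof of Theorem 4(a)** First let $k>D^2$, and put
$$n_{K,\alpha}=k\,d_K(\alpha)/\deg\alpha\qquad(\alpha\in V_K).$$
Then $\sum_Kn_{K,\alpha}=k$ and $\sqrt k\,d_K(\alpha)<n_{K,\alpha}\le k$. Choose $\varepsilon$ to work in Lemma 8 for every induced subgraph of every component, with these exponents.

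Let $\ell_\alpha=\inf\{a:F_\alpha(a)>0\}$. Take any finite sets $\Omega_\alpha\subset(\ell_\alpha,\infty]$ containing $\infty$, and let $\mathbf b$ be the bottom point of their product. Positivity gives $F(\mathbf b)>0$. For each atomless variable, insert further points above $b_\alpha$ so that $F_\alpha$ increases by at most $\varepsilon F(\mathbf b)$ between consecutive points. If $C$ is a nonempty clique of a non-complete component, then $\Delta_CF(\mathbf y)$ is at most one of these marginal increments. Hence

$$\Delta_CF(\mathbf y)\le\varepsilon F(\mathbf y).\tag{7}$$

By Lemma 1, $F$ factorizes over $G$ on this grid. Apply Lemma 6 and set
$$h_K=\psi_K^k\prod_{\alpha\in V_K}\sigma_\alpha^{n_{K,\alpha}}=g_K^k\prod_{\alpha\in V_K}\sigma_\alpha^{n_{K,\alpha}-k}.$$
Then $\prod_Kh_K=F^k$ on the grid. To see that $\Delta_Ah_K(\mathbf x)\ge0$, apply Lemma 8 to the cube $\{\mathbf x+\mathbf 1_B:B\subseteq A\}$ and the subgraph of $K$ induced by $A$. Lemma 6 supplies the hypotheses on $g_K$ and $\sigma_\alpha$. Case (ii) applies if $K$ is complete, and otherwise case (i) applies by (3) and (7).

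Thus each $h_K$ is fully increasing. Their values at the top point have product one. After division by these values, they are CDFs of probability measures on the grid whose product is still $F^k$.

Now let $k\ge D^2$. Choose $k_j>D^2$ tending to $k$. Carry out the construction for $k_j$, on grids such that each rational above $\ell_\alpha$ lies in $\Omega_\alpha$ for all large $j$. We obtain probability measures $\nu_K^j$ on the compact space $\prod_{\alpha\in V_K}[\ell_\alpha,\infty]$. Along a subsequence they converge weakly to measures $\nu_K$. Put $\phi_K(\mathbf x)=\nu_K\{\mathbf y:\mathbf y\le\mathbf x_{V_K}\}$.

Suppose that $\mathbf x$ is real with $x_\alpha\ge\ell_\alpha$ for all $\alpha$, and let $\mathbf x'$ be rational and strictly larger in every coordinate. The portmanteau theorem, applied to the open and closed lower orthants at $\mathbf x'$, gives
$$\prod_K\phi_K(\mathbf x)\le F(\mathbf x')^k\le\prod_K\phi_K(\mathbf x').$$
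Letting $\mathbf x'\downarrow\mathbf x$ proves $F(\mathbf x)^k=\prod_K\phi_K(\mathbf x)$. If some $x_\alpha<\ell_\alpha$, both sides vanish. Letting $\mathbf x\to\infty$ shows that no $\nu_K$ puts mass on $+\infty$ in any coordinate. ■

### 3.5 Discussion

The construction uses $-\infty$ only for variables that are unbounded below. It also explains the exponent: each incident edge costs a variable $\sqrt k$ powers of $\sigma_\alpha$, and $k$ powers are available. The requirement is therefore $D\sqrt k\le k$.

## 4. Optimality of the Scopes and the Exponent

Both constructions use the following observation. Let $L$ be smooth and a sum of functions on cliques of $G$. Suppose that on $(-\infty,c]^V$ we have $\partial_Ve^L\ge0$ and $L\le c_1+c_2\sum_\alpha x_\alpha$ with $c_2>0$. With $\mathbf c=(c,\dots,c)$, the function

$$F(\mathbf x)=\exp\big(L(\mathbf x\wedge\mathbf c)-L(\mathbf c)\big)\tag{8}$$

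is then an admissible CDF with a density.

### 4.1 No Component Can Be Split

**Proof of Theorem 4(b)** List the pairs consisting of a triangle of $K$ and one of its nodes as $(T_j,\alpha_j)$, $j=1,\dots,m$, where $m=0$ is allowed. Let $\mathbf t_j$ assign $j$ to $\alpha_j$ and $-j$ to the other two nodes of $T_j$. On the grid $\{-m-1,\dots,m\}^V$, with bottom point $\mathbf o$, define
$$H(\mathbf x)=\sum_{\alpha\beta\text{ an edge of }K}\mathbb 1[x_\alpha+x_\beta\ge0]-\sum_{j=1}^m\mathbb 1[\mathbf x_{T_j}=\mathbf t_j].$$

The function $H$ is non-decreasing. Indeed, suppose that an upward step switches on the $j$th subtracted indicator. The raised node lies on an edge of $T_j$ containing $\alpha_j$. The values on this edge have just become $j$ and $-j$, so its indicator also switches on. Different indices $j$ give different edges, since the values on the edge determine $j$.

Call two grid points *linked* if they are joined by unit steps, up or down, along which $H$ is constant. For an edge $e=\alpha\beta$ of $K$, let $R_e$ consist of the points with $x_\alpha+x_\beta\ge0$ and all other coordinates at the bottom. We have $H=1$ on $R_e$, and its points are mutually linked.

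Extend $\mathbf t_j$ by bottom values. Then $H(\mathbf t_j)=2-1=1$, and $H$ remains one while either coordinate equal to $-j$ is lowered to the bottom. This links the sets $R_e$ of the two edges of $T_j$ at $\alpha_j$. Since $K$ is a triangle component, all the sets $R_e$ are linked to one another.

Let $\mathbf a_e\in R_e$ have value zero at both ends of $e$. For $\alpha\in e$ we have $H(\mathbf a_e-\mathbf 1_\alpha)=0=H(\mathbf o)$, so these two points are linked by monotonicity.

We next extend $H$ to $\mathbb R^V$. Take a smooth non-decreasing $\theta$ equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Set $\tilde H(\mathbf x)=\mathbb E H(\mathbf Y)$, where the $Y_\alpha$ are independent and grid-valued, with $\mathbb P[Y_\alpha>i]=\theta(x_\alpha-i)$ for $-m-1\le i<m$. This extension is smooth and non-decreasing, has bounded derivatives, and is a sum of functions on cliques.

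Let $M$ be the number of grid points, choose $0<\eta<1/(2M|V|)$, and put $P=\tilde H+\eta\sum_\alpha x_\alpha$. Uniformly in $\mathbf x$,
$$e^{-NP}\partial_Ve^{NP}\ge(N\eta)^{|V|}-O(N^{|V|-1}).$$
For large $N$, formula (8) with $L=NP$ and $c=m$ therefore defines an admissible $F$.

Suppose that $F$ has a factorization of the kind excluded in (b). Take logarithms and group the factors by an omitted variable. On the grid this gives $P=\sum_{\alpha\in V_K}P_\alpha$, where $P_\alpha$ is non-decreasing and does not depend on $x_\alpha$. Along a step that preserves $H$, each $P_\alpha$ changes by at most $\eta$. Its values at linked points thus differ by at most $M\eta$.

Fix a point $\mathbf a$ in one of the sets $R_e$. For any $\alpha\in V_K$ and an edge $e$ of $K$ containing it,
$$P_\alpha(\mathbf a)\le P_\alpha(\mathbf a_e)+M\eta=P_\alpha(\mathbf a_e-\mathbf 1_\alpha)+M\eta\le P_\alpha(\mathbf o)+2M\eta.$$
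Summing gives $1\le P(\mathbf a)-P(\mathbf o)\le2M|V|\eta<1$, a contradiction. ■

### 4.2 No Smaller Exponent Suffices

**Proof of Theorem 4(c)** Let the two sides be $\alpha_1,\dots,\alpha_D$ and $\beta_1,\dots,\beta_D$. Fix $k/D^2<\lambda<1$ and a prime $q>D$. Call the integers $1,\dots,q$ *labels*. Labels $i$ at $\alpha_a$ and $j$ at $\beta_b$ are *matched* if $j-i\equiv ab\pmod q$.

No assignment of labels matches all edges of a four-cycle, since this would give $(a-a')(b-b')\equiv0\pmod q$ with $a\ne a'$ and $b\ne b'$. This is the classical algebraic construction of graphs without four-cycles (Kővári, Sós and Turán, 1954).

*Step 1: the interactions.* Choose $0<\delta<1/(2D)$ with $(1-D\delta)^2>\lambda$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-\delta,\delta)$, and equal to one near zero. Put $\xi(t)=t\chi(t)$. For $B>0$, define
$$\tau(s,t)=-B\big[\xi(s)\chi(t)+\chi(s)\xi(t)\big]-\lambda\,\xi(s)\xi(t),$$
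$$L_e(x,y)=\sum_{(i,j)\text{ matched on }e}\tau(x-i,y-j),\qquad L_0=(1+DB)\sum_\alpha x_\alpha+\sum_eL_e.$$
At a matched pair of labels, $\partial_1L_e=\partial_2L_e=-B$ and $\partial_{12}L_e=-\lambda$. Near an unmatched pair, $L_e$ vanishes.

Write $p_A=e^{-L_0}\partial_Ae^{L_0}$. We claim that, for large $B$,

$$p_A(\mathbf x)>0\quad\text{whenever $x_\alpha$ is a label for every $\alpha\in A$.}\tag{9}$$

Call $\alpha\in A$ *tight* if every neighbor has value within $\delta$ of the label matched to $x_\alpha$. By the four-cycle property, each side has at most one tight node. Since $\partial_1\tau(0,t)=-B\chi(t)-\lambda\xi(t)$, the number $v_\alpha=\partial_\alpha L_0(\mathbf x)$ is at least $1-D\delta$ for $\alpha\in A$. It is at least $B$ unless $\alpha$ is tight. Now
$$\frac{p_A(\mathbf x)}{\prod_{\alpha\in A}v_\alpha}=\sum_{\mathcal M}\;\prod_{\alpha\beta\in\mathcal M}\frac{-\lambda}{v_\alpha v_\beta},$$
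where $\mathcal M$ ranges over sets of disjoint edges within $A$ whose labels are matched. The empty set contributes one. An edge joining the two tight nodes, if present, contributes at least $-\lambda/(1-D\delta)^2>-1$. Every other term is uniformly $O(1/B)$. This proves (9), and we fix such a $B$.

*Step 2: a distribution.* Choose a smooth $\gamma\ge0$ that vanishes exactly at the labels and is constant on $(-\infty,0]$. Put $L=L_0+\Lambda\sum_\alpha\int_0^{x_\alpha}\gamma$. Then

$$e^{-L}\partial_Ve^L=\sum_{A\subseteq V}p_A(\mathbf x)\prod_{\alpha\notin A}\Lambda\gamma(x_\alpha).\tag{10}$$

Fix a point of $[0,q+1]^V$, and let $U$ be the set of its coordinates that are labels. Group the terms of (10) by $A_0=A\cap U$. Each group is the nonnegative quantity $\prod_{\alpha\in U\setminus A_0}\Lambda\gamma(x_\alpha)$ times a polynomial in $\Lambda$ with leading coefficient $p_{A_0}(\mathbf x)\prod_{\alpha\notin U}\gamma(x_\alpha)$. By (9), this coefficient is bounded below by a positive constant near the fixed point. The other coefficients are bounded there.

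By compactness, (10) is nonnegative on $[0,q+1]^V$ for large $\Lambda$. It is unchanged when negative coordinates are replaced by zero. Hence (8), with $c=q+1$, defines an admissible $F$.

*Step 3: the obstruction.* Suppose that $F^k=\prod_e\phi_e$ with CDF factors, and work on $(0,q+1)^V$. Taking mixed differences of $\log F$ in the endpoints of $e=\alpha\beta$ shows that
$$\log\phi_e=k\big[L_e(x_\alpha,x_\beta)+u_{e,\alpha}(x_\alpha)+u_{e,\beta}(x_\beta)\big]$$
for some univariate functions. Comparison with $L$ then gives
$$\sum_{e\ni\alpha}u_{e,\alpha}(t)=(1+DB)t+\Lambda\int_0^t\gamma+\text{const}.$$

For each $y$, the function $u_{e,\alpha}+L_e(\cdot,y)$ is non-decreasing. Thus $u_{e,\alpha}$ is differentiable almost everywhere, with $u_{e,\alpha}'(t)\ge-\partial_1L_e(t,y)$, and likewise at the other endpoint. These derivatives are bounded below and their sum is bounded, so each is bounded.

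For every node $\alpha$ and label $i$, choose points tending to $i$ along which all $u'_{e,\alpha}$ exist and converge. Write the limits as $B+c_{e,\alpha}(i)$. Taking $y$ to be the matched label, and using $\gamma(i)=0$, we obtain

$$c_{e,\alpha}(i)\ge0,\qquad\sum_{e\ni\alpha}c_{e,\alpha}(i)=1.\tag{11}$$

At pairs of these points, the iterated derivative $\partial_2\partial_1\phi_e$ exists. It is nonnegative because $\phi_e$ is a CDF factor, and so
$$k\,(\partial_1L_e+u'_{e,\alpha})(\partial_2L_e+u'_{e,\beta})+\partial_{12}L_e\ge0.$$
In the limit at a matched pair, this reads $k\,c_{e,\alpha}(i)\,c_{e,\beta}(j)\ge\lambda$. Hence $c_{e,\alpha}(i)+c_{e,\beta}(j)\ge2\sqrt{\lambda/k}$.

Sum over the $D^2$ edges and the $q$ matched pairs on each. Every $c_{e,\alpha}(i)$ occurs once, so (11) gives $2Dq\ge2D^2q\sqrt{\lambda/k}$. Thus $k\ge\lambda D^2$, contrary to the choice of $\lambda$. ■

## 5. Conclusion

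Conditional inequality independence does not by itself make a distribution a CDN, even on a four-cycle. For admissible distributions it does so after taking the maximum of $D^2$ independent copies, with one factor for each triangle component. These components cannot be split on any graph, even if only monotone factors are required, and $D^2$ is the least exponent valid for all graphs of maximum degree $D$.

### 5.1 Future Work

We have not settled whether Theorem 4(a) allows atoms in non-complete components. Such variables can be handled by adding edges until all components are complete, at the cost of larger scopes and a larger degree. It would also be useful to determine the least exponent for each individual graph, since the construction in Section 4.2 relies on having many four-cycles.
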